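\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}[theorem]{Remark}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\tr}{tr}

\title{Optimal scaling laws for linear time--invariant platooning via banded coprime factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the performance of a platoon depends on the number $\rho$ of scalar signals exchanged between consecutive vehicles. The $n$ vehicles are double integrators that measure only their noisy spacing errors, the controllers are linear and time--invariant, and the links are noise--free. For constant spacing, the least product of the $\Hinf$ gains from disturbances to spacing errors and from sensor noise to controls is $n^{1/(2\rho+1)}$, up to a polylogarithmic factor. Both gains can be kept bounded if and only if $\rho$ grows at least in proportion to $\log n$. For prescribed gains with a large enough product, the least time headway that accommodates platoons of every length decays exponentially in $\rho$. The lower bounds cover heterogeneous, bidirectional controllers of any order and range, tuned to the length of the platoon. The upper bounds are attained by explicit controllers with banded left coprime factors.
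\end{abstract}

\section{Introduction}

A platoon that regulates its gaps from relative measurements becomes harder to control as it gets longer. With a constant spacing policy, identical predecessor followers amplify disturbances along the string \cite{Seiler}. Related limitations hold for bidirectional control \cite{BH}, for heterogeneous controllers of limited communication range \cite{MB}, and for the coherence of the formation \cite{BJMP,PLR}. All these results restrict the \emph{range} of the controller.

Communication between neighbors removes that restriction, because a signal can be filtered and passed on indefinitely. Cooperative adaptive cruise control \cite{Ploeg} relays the predecessor's command in this way. Sab\u{a}u, Oar\u{a}, Warnick and Jadbabaie \cite{SOWJ} described such schemes by a sparse left coprime factorization of a dense controller. Their \emph{leader information} controllers use one signal per link and, over ideal links, have a disturbance gain independent of the number of vehicles. They concluded that information from further predecessors is not needed, contrary to what had been suggested in \cite{Ploeg}.

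That analysis leaves out sensor noise. A leader information controller adds up all the gap measurements ahead of a vehicle, and with them their errors, so its gain from noise to control effort grows with the length of the platoon. Farnam and Sarlette \cite{FS1} proved a general impossibility result for sampled controllers. It loses its force when relaying is fast, and they conjectured that reasonable communicating controllers would fail in continuous time as well. This raises two questions. Can a controller with sparse coprime factors keep both the disturbance gain and the noise gain bounded? And what does each additional signal buy?

\subsection{Contributions of This Paper}

We answer both questions for linear time--invariant (LTI) controllers. The model is that of \cite{SOWJ} with double integrator vehicles, noise--free links, and noisy spacing errors as the only measurements. Let $\Gamma$ be the product of the two gains and $\rho$ the number of signals per link.
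\begin{itemize}
\item For constant spacing, the optimal $\Gamma$ is $n^{1/(2\rho+1)}$ up to a polylogarithmic factor. Every additional signal improves the exponent: $n,\ n^{1/3},\ n^{1/5},\dots$ Leader information controllers use one signal but have $\Gamma\ge n/7$.
\item For constant spacing, a number of signals of order $\log n$ is necessary and sufficient for bounded gains, and for a coprime factor robustness margin independent of $n$.
\item For fixed gains with $\Gamma$ large enough, the least time headway that works for all $n$ decays exponentially in $\rho$.
\end{itemize}

The mechanism is as follows. To balance disturbances against noise at frequency $\omega$, the controller must sum gap measurements over a distance proportional to $\omega^{-2}$, with a tolerance of a factor $\Gamma$. Causality prevents the reach of a relayed signal from growing faster than $\omega^{-1}$ as $\omega$ decreases. One signal can therefore serve a band of frequencies of ratio $\Gamma$, that is, a range of distances of ratio $\Gamma^2$. The main work is to prove this for arbitrary heterogeneous controllers, which have no spatial Fourier transform and may mix their signals differently at every vehicle.

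\subsection{Paper Organization}

Section~\ref{prelim} collects notation and tools, and Section~\ref{problem} formulates the problem. Section~\ref{main} states the main result. Section~\ref{design} constructs the controllers and Section~\ref{limits} proves the lower bound. Section~\ref{soa} compares the result with earlier work, Section~\ref{ex} gives an example, and Section~\ref{concl} concludes.

\section{Preliminaries and General Framework}\label{prelim}

\subsection{Basic Notation}

The open right half--plane is $\Cp$, and $\mathcal H_2$, $\Hinf$ are its Hardy spaces. A transfer matrix is \emph{stable} if it is in $\Hinf$, and \emph{unimodular} if it also has a stable inverse. Its rank means its normal rank. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The singular values of a matrix $a$ are $\mu_1(a)\ge\mu_2(a)\ge\cdots$, continued by zeros.

We write $M[V,V']$ for the submatrix with rows in $V$ and columns in $V'$, with abbreviations such as $M[>k,\le k]$. The $n\times n$ matrix $Z$ has ones on its first subdiagonal and zeros elsewhere, and $D=I-Z$. The unit vectors are $e_k$, and $\mathbf 1_V$ is the indicator vector of $V$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

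\subsection{Tools from Function Theory}

We use the Beurling--Lax theorem in the following form.

\begin{theorem}[\cite{Lax}]\label{BL}
If $G\in\Hinf^{p\times d}$ has rank $r$, then the closure of $\mathcal H_2^{1\times p}G$ equals $\mathcal H_2^{1\times r}\Omega$ for some $\Omega\in\Hinf^{r\times d}$ with $\Omega\Omega^*=I$ almost everywhere on the imaginary axis.
\end{theorem}

The product $\mu_1(a)\cdots\mu_k(a)$ is the norm of the $k$--th exterior power of $a$. It is therefore submultiplicative, and its logarithm is subharmonic when $a$ depends analytically on $s$. For $\sigma>0$ put
\[
I_\sigma=\{\sigma+\ii t:\ |t|\le\sigma\}.
\]

\begin{lem}\label{harnack}
Let $\Lambda:\Cp\to[0,\infty]$ be superharmonic or identically infinite, with $\Lambda\ge\lambda$ on $I_\sigma$. If $\sigma'\le\sigma/2$, then $\Lambda\ge\lambda\sigma'/(30\sigma)$ on $I_{\sigma'}$.
\end{lem}
\begin{proof}
By the minimum principle, $\Lambda$ is at least $\lambda$ times the harmonic measure of $I_\sigma$ in the strip $0<\re s<\sigma$. Seen from $\sigma'+\ii t'\in I_{\sigma'}$, the density of harmonic measure at $\sigma+\ii t\in I_\sigma$ is
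\[
\frac1{2\sigma}\,\frac{\sin(\pi\sigma'/\sigma)}{\cosh(\pi(t-t')/\sigma)+\cos(\pi\sigma'/\sigma)}
\ge\frac1{2\sigma}\,\frac{2\sigma'/\sigma}{\cosh(3\pi/2)+1}\ge\frac1{2\sigma}\,\frac{\sigma'}{30\sigma}.
\]
Integrate over $|t|\le\sigma$.
\end{proof}

\section{The Platoon Control Problem}\label{problem}

\subsection{Disturbance and Noise Attenuation}

A leader is followed by $n$ vehicles with models $\Phi_k(s)/s^2$, where each $\Phi_k$ is unimodular \cite{SOWJ}. We absorb $\Phi_k$ into the control $u_k$ and the disturbance $w_k$, so that both are accelerations and the position is $y_k=(u_k+w_k)/s^2$. This changes each gain below by at most the factor $\max_k\|\Phi_k^{\pm1}\|_\infty$ and does not affect communication. Positions are deviations from the nominal motion, and $y_0=0$. Leader maneuvers are discussed in Remark~\ref{leader}.

For a time headway $h\ge0$, the spacing errors are $z_k=y_{k-1}-Hy_k$, with $H=1+hs$. They are measured with noise $\nu$, so that
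\begin{equation}\label{loop}
z=-P(u+w),\qquad u=K(z+\nu),\qquad P=E/s^2,\qquad E=HI-Z .
\end{equation}
A \emph{controller} is any $n\times n$ transfer matrix $K$ that is analytic and bounded in some right half--plane. It may be unstable, contain delays, and depend on $n$. Put
\[
S=(I+PK)^{-1},\qquad T_{zw}=-SP,\qquad T_{u\nu}=KS .
\]
The controller is \emph{stabilizing} if $S$, $SP$, $KS$ and $KSP$ are stable.

\begin{defn}
A controller \emph{achieves} $(\gamma_w,\gamma_\nu)$ if it is stabilizing, $\|T_{zw}\|_\infty\le\gamma_w$ and $\|T_{u\nu}\|_\infty\le\gamma_\nu$. The \emph{gain product} and the \emph{effective length} are
\[
\Gamma=\gamma_w\gamma_\nu,\qquad N=\min\{n,\ \gamma_w/h^2\},
\]
with $N=n$ if $h=0$.
\end{defn}

A change of time unit replaces $(\gamma_w,\gamma_\nu,h)$ by $(c^2\gamma_w,c^{-2}\gamma_\nu,ch)$. It leaves $\Gamma$ and $N$ unchanged.

\subsection{The Number of Signals per Link}

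\begin{defn}
For $1\le k<n$, let $\rho_k^+=\rank K[>k,\le k]$ and $\rho_k^-=\rank K[\le k,>k]$, and let $\rho_n^\pm=0$. The \emph{width} of $K$ is $\max_k(\rho_k^++\rho_k^-)$.
\end{defn}

Suppose that $K$ is implemented by a well--posed chain of LTI sub--controllers, and that each link carries at most $\rho$ scalar signals, both directions counted. Measurements on one side of a link affect controls on the other side only through these signals, so $K$ has width at most $\rho$. Predecessor following has width zero. A controller of bounded range has bounded width. Leader information controllers have unbounded range and width one.

\section{Main Result}\label{main}

\begin{theorem}\label{thm}
There is an absolute constant $C_*$ such that the following holds for all integers $n\ge1$ and $\rho\ge0$, all $h\ge0$, and all $\gamma_w,\gamma_\nu>0$ with $\Gamma\ge3$.

{\bf (A)} If a controller of width at most $\rho$ achieves $(\gamma_w,\gamma_\nu)$, then
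\begin{equation}\label{nec}
N^{1/(2\rho+1)}\le C_*\,\tau\,\Gamma\log^2\Gamma,\qquad \tau=\min\{\Gamma,\sqrt{\rho+1}\}.
\end{equation}

{\bf (B)} Conversely, suppose that $h^2\le1/\gamma_\nu$ and
\begin{equation}\label{suf}
N^{1/(2\rho+1)}\le\Gamma/C_* .
\end{equation}
Then $(\gamma_w,\gamma_\nu)$ is achieved, with $\|S\|_\infty\le C_*\sqrt\Gamma$, by a controller $K=Y^{-1}X$ whose left coprime factors are rational, lower triangular and Toeplitz, with at most $\rho$ nonzero subdiagonals. It has an internally stable implementation by identical sub--controllers, each sending at most $\rho$ signals to its successor.

Apart from rationality, (B) also holds when every link has a latency $\theta$ with $\theta^2\le\min\{1/\gamma_\nu,\ \gamma_w/(C_*N)\}$.
\end{theorem}

For $h=0$, let $\Gamma_\rho(n)$ be the infimum of the gain products $\Gamma\ge3$ achieved with width at most $\rho$. Let $b_\rho(n)$ be the supremum, over stabilizing controllers of width at most $\rho$, of the normalized coprime factor margin \cite{GM}
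\[
\left\|\begin{bmatrix}S&SP\\KS&KSP\end{bmatrix}\right\|_\infty^{-1}.
\]

\begin{coro}\label{constant}
Let $h=0$ and $n\ge2$.

{\bf (A)} For every $\rho\ge0$, both $\Gamma_\rho(n)$ and $b_\rho(n)^{-2}$ lie between
\[
\frac{n^{1/(2\rho+1)}}{C\log^3n}\qquad\text{and}\qquad C\,n^{1/(2\rho+1)}.
\]

{\bf (B)} Along a sequence of widths $\rho(n)$, these quantities are bounded if and only if $\liminf_{n\to\infty}\rho(n)/\log n>0$.
\end{coro}
\begin{proof}
Apply Theorem~\ref{thm}~(B) with $\gamma_w=\gamma_\nu$. Its controller commutes with $P$, so $KSP=I-S$. This gives both upper bounds and the sufficiency in (B).

A controller with margin $b$, necessarily at most one, achieves $(1/b,1/b)$. Hence $\Gamma_\rho(n)\le3b_\rho(n)^{-2}$, and it remains to bound $\Gamma_\rho(n)$ from below. The lower bound in (A) is trivial if $\Gamma\ge n$ or $\rho\ge\log n$, and otherwise follows from (\ref{nec}). Finally, (\ref{nec}) implies $\log n\le(2\rho+1)\log(C\Gamma^3)$, which gives the necessity in (B).
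\end{proof}

\begin{coro}\label{headway}
Fix $\gamma_w,\gamma_\nu$ with $\Gamma\ge\max\{3,C_*^2\}$, and let $\rho\ge1$. Let $h_\rho$ be the infimum of the headways at which $(\gamma_w,\gamma_\nu)$ can be achieved with width at most $\rho$ for every $n$. Then
\[
\big(C_*\tau\Gamma\log^2\Gamma\big)^{-\rho-1/2}\le\frac{h_\rho}{\sqrt{\gamma_w}}\le\big(\Gamma/C_*\big)^{-\rho-1/2}.
\]
\end{coro}
\begin{proof}
For the lower bound let $n\to\infty$ in (\ref{nec}). For the upper bound take $h^2=\gamma_w(\Gamma/C_*)^{-2\rho-1}$. Then (\ref{suf}) holds for every $n$, and $h^2\le\gamma_w/\Gamma=1/\gamma_\nu$.
\end{proof}

Since $\tau\le\Gamma$, both bounds on $h_\rho$ are exponential in $\rho$.

\section{Controllers with Banded Coprime Factors}\label{design}

This section proves Theorem~\ref{thm}~(B). We design one string for each of at most $\rho+1$ frequency bands and blend their closed--loop maps.

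\subsection{The Factorization}

Fix parameters satisfying
\begin{equation}\label{par}
q\ge2,\quad q^{-\rho}\le v\le1,\quad 0\le\theta\le v,\quad 0\le h\le v+\theta,\quad
\kappa\overset{def}{=}\frac{(v+\theta-h)v}{q}\le\frac1{2n}.
\end{equation}
Let $m\le\rho$ be the least nonnegative integer with $q^{-m}\le v$. The band edges are
\[
\omega_j=q^{-j}\ \ (0\le j<m),\qquad \omega_m=v,\qquad \omega_{m+1}=v/q .
\]
Thus $\omega_0=1$. The ratios $q_j=\omega_j/\omega_{j+1}$ lie in $(1,q]$, and at most one of them differs from $q$. Define
\[
\psi_j=\frac{\omega_js}{s+\omega_j},\qquad p_0=\Big(1+\frac s4\Big)^2,\qquad p_j=1+\frac{\omega_j\psi_j}2\ \ (j\ge1),\qquad
g_j=p_j\Big(1+\frac{\omega_j\psi_{j+1}}2\Big).
\]
The vehicle--to--vehicle transfer function of band $j$ is
\[
t_j=\frac{e^{-\theta s}}{g_j}\ \ (j<m),\qquad t_m=\frac{e^{-\theta s}}{g_m-(v+\theta-h)\psi_{m+1}} .
\]
On $\Cp$ we have $\re\psi_j\ge0$ and $|\psi_j|\le\omega_j$. Hence $|g_j|\ge1$, and the term subtracted from $g_m$ has modulus at most $\kappa\le1/2$. All the $t_j$ are therefore stable. Put
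\[
\beta_j=t_j^{-1}-H,\qquad R_j=(E+\beta_jI)^{-1}=t_j(I-t_jZ)^{-1}.
\]
The subtracted term is chosen so that $\beta_m$ vanishes to second order at $s=0$.

Let $f(s)=(1+5s+10s^2)/(1+s)^5$, so that $f=1+O(s^3)$ at zero and $f=O(s^{-3})$ at infinity. Set $f_0=1$, $f_j=f(s/\omega_j)$ for $1\le j\le m$, and $f_{m+1}=0$. The filters $\varphi_j=f_j-f_{j+1}$, $0\le j\le m$, sum to one. Define
\begin{equation}\label{AB}
B=\sum_{j=0}^m\varphi_jR_j,\qquad A=\sum_{j=0}^m\varphi_j\beta_jR_j=I-BE,\qquad \Delta=\prod_{j=0}^m(I-t_jZ).
\end{equation}
All these matrices commute, and $\Delta$ is unimodular. The controller factors are
\begin{align}
X&=(1+s)^2\Delta B=(1+s)^2\sum_j\varphi_jt_j\prod_{i\ne j}(I-t_iZ),\label{X}\\
Y&=\frac{(1+s)^2}{s^2}\Delta A=\frac{(1+s)^2}{s^2}\sum_j\varphi_j(1-Ht_j)\prod_{i\ne j}(I-t_iZ).\label{Y}
\end{align}

At infinity, $t_0=O(s^{-2})$ and $\varphi_j=O(s^{-3})$ for $j\ge1$. At the origin, every $\varphi_j(1-Ht_j)$ vanishes to second order. So $X$ and $Y$ are stable. The diagonal entries of $Y$ tend to one at infinity, so $K=Y^{-1}X$ is a controller. By (\ref{AB}),
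\begin{equation}\label{bez}
Y\frac{s^2}{(1+s)^2}+X\frac{E}{(1+s)^2}=\Delta .
\end{equation}
Hence $Y$ and $X$ are left coprime and $K$ is stabilizing, with
\begin{equation}\label{cl}
S=A,\qquad T_{u\nu}=s^2B,\qquad T_{zw}=-EA/s^2 .
\end{equation}

\subsection{A Distributed Implementation}

By (\ref{X}) and (\ref{Y}), $X=\sum_{i=0}^mX_i(e^{-\theta s}Z)^i$ and $Y=\sum_{i=0}^mY_i(e^{-\theta s}Z)^i$, with stable scalars $X_i,Y_i$. Vehicle $k$ runs
\begin{equation}\label{impl}
\begin{aligned}
u_k&=(1-Y_0)u_k+X_0(z_k+\nu_k)+e^{-\theta s}\xi_{k-1,1},\\
\xi_{k,i}&=X_i(z_k+\nu_k)-Y_iu_k+e^{-\theta s}\xi_{k-1,i+1},\qquad 1\le i\le m,
\end{aligned}
\end{equation}
where $\xi_{0,i}=\xi_{k,m+1}=0$. It sends $\xi_{k,1},\dots,\xi_{k,m}$ to its successor, and the link supplies the factor $e^{-\theta s}$. Eliminating $\xi$ gives $Yu=X(z+\nu)$. A signal injected into any equation of (\ref{impl}) enters this identity through pure delays. By (\ref{bez}) its effect on $u$ and $z$, and hence on $\xi$, is stable. The implementation is thus internally stable.

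\subsection{Performance}

\begin{prop}\label{perf}
There is an absolute constant $C_0\ge1$ such that, under (\ref{par}),
\[
\|T_{u\nu}\|_\infty\le C_0,\qquad\|T_{zw}\|_\infty\le C_0q,\qquad\|S\|_\infty\le C_0\sqrt q .
\]
\end{prop}
\begin{proof}
Let $s=\ii\omega$ with $\omega>0$, and put $d_j=|g_j|-1$. Since $\re\psi_j=\omega_j\omega^2/(\omega^2+\omega_j^2)$ and $d_j\ge|p_j|-1+\frac12\omega_j\re\psi_{j+1}$,
\begin{equation}\label{damp}
16\,d_j\ge\min\{\omega,\omega_j\}^2+q_j\min\{\omega,\omega_{j+1}\}^2,\qquad 16\,d_0\ge\omega^2 .
\end{equation}
Next,
\begin{equation}\label{res}
\|R_j\|\le\sum_{i=1}^n|t_j|^i\le\frac2{d_j},\qquad |t_j|^i\le2\quad(1\le i\le n).
\end{equation}
For $j<m$ this follows from $|t_j|=1/(1+d_j)$. For $j=m$ we have $|t_m|^{-1}\ge1+d_m-\kappa$ and $(1-\kappa)^{-n}\le2$. If $d_m\ge2\kappa$, sum the geometric series. Otherwise the sum is at most $2n\le1/\kappa<2/d_m$.

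From $|\psi_j|\le\min\{\omega,\omega_j\}$, $\theta\le\omega_j$ and $h\le2\omega_j$, we obtain
\begin{equation}\label{b1}
|\beta_j|\le C\omega_j\omega\quad(j\ge1\text{ or }\omega\le1),\qquad |\beta_0|\le C\omega^2\quad(\omega\ge1).
\end{equation}
In $\beta_m$ the linear terms cancel, because $\theta+v-(v+\theta-h)-h=0$. Together with $|\psi_j-s|\le\omega^2/\omega_j$, this gives
\begin{equation}\label{b2}
|\beta_m|\le Cq\omega^2\qquad(\omega\le\omega_{m+1}).
\end{equation}

Measure the distance from $\omega$ to band $j$ by $\lambda_j=\max\{1,\ \omega/\omega_j,\ \omega_{j+1}/\omega\}$, where the second entry is omitted if $j=0$ and the third if $j=m$. Then $|\varphi_j|\le C\lambda_j^{-3}$, and the geometric spacing of the edges gives $\sum_j\lambda_j^{-1}\le C$. From (\ref{damp}), (\ref{b1}) and (\ref{b2}),
\begin{equation}\label{modes}
\frac{\omega^2}{d_j}\le C\lambda_j^2,\qquad
\frac{|\beta_j|^2}{\omega^2d_j}\le Cq\lambda_j^2,\qquad
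\frac{|\beta_j|}{\omega^2}\le Cq\lambda_j .
\end{equation}
The first two bounds also give $|\beta_j|/d_j\le C\sqrt q\,\lambda_j^2$. Since $ER_j=I-\beta_jR_j$, equation (\ref{cl}) reads
\[
T_{u\nu}=\sum_j\varphi_js^2R_j,\qquad T_{zw}=-\sum_j\varphi_j\frac{\beta_jI-\beta_j^2R_j}{s^2},\qquad S=\sum_j\varphi_j\beta_jR_j .
\]
By (\ref{res}) and (\ref{modes}), the $j$--th terms have norms at most $C/\lambda_j$, $Cq/\lambda_j$ and $C\sqrt q/\lambda_j$, respectively. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}~(B)]
Take $C_*\ge4C_0^2$. Choose the time unit so that $\gamma_\nu=C_0$, and put $q=\Gamma/C_0^2$. Then $\gamma_w=C_0q$ and $h,\theta\le1$. Since $N\ge1$, (\ref{suf}) gives $q\ge4$.

Let $v_0=\max\{q^{-\rho},\theta\}$. The hypotheses imply $Nv_0^2\le q/4$. Set $v=\max\{v_0,h-\theta\}$. If $v=h-\theta$, then $\kappa=0$ and the same sub--controller works for every $n$. Otherwise $h<2v_0$, so $\gamma_w/h^2>q/(4v_0^2)\ge N$. In that case $N=n$ and $n\kappa\le2nv_0^2/q\le1/2$. In both cases (\ref{par}) holds, and Proposition~\ref{perf} applies.
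\end{proof}

\begin{rem}\label{leader}
The leader's acceleration is not a component of $w$. Its transfer functions to $z_k$ and $u_k$ are $(Se_1)_k/s^2=\sum_j\varphi_j\beta_jt_j^k/s^2$ and $(Be_1)_k=\sum_j\varphi_jt_j^k$. By (\ref{res}) and (\ref{modes}), their norms are at most $C\gamma_w$ and $C$, for every $k\le n$.
\end{rem}

\section{Performance Limits for Controllers of Given Width}\label{limits}

This section proves Theorem~\ref{thm}~(A). We represent the closed loop by contractive relays with at most $\rho+1$ channels. We then show that each successive frequency band uses up one channel for all lower frequencies.

Choose the time unit so that $\gamma_\nu=1$ and $\gamma_w=\Gamma$. If $h>1$, then $N\le\Gamma$ and there is nothing to prove, so assume $h\le1$. Put
\[
B=T_{u\nu}/s^2,\qquad A=I-BE=(I+KP)^{-1}.
\]
Since $EA=-s^2T_{zw}$, on $\Cp$ we have
\begin{equation}\label{two}
\|B\|\le|s|^{-2},\qquad\|E-EBE\|\le\Gamma|s|^2 .
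\end{equation}
Define
\[
F=\frac14\begin{bmatrix}s^2B&\dfrac{s^2}{(1+s)^2}A\end{bmatrix}.
\]
We group its columns by vehicle, so that $F$ is an $n\times n$ array of $1\times2$ entries. From $\|E\|\le2+|s|$ we get $|s|^2\|A\|\le|s|^2+|s|+2\le3|1+s|^2$. Hence $\|F\|_\infty\le1$.

\subsection{The Closed Loop as a Pair of Contractive Relays}

\begin{lem}\label{ranks}
$\rank F[\ge k,\le k]\le\rho_k^++1$ and $\rank F[\le k,>k]\le\rho_k^-$.
\end{lem}
\begin{proof}
By analyticity it suffices to consider large real $s$, for which $K'=K/s^2$ satisfies $\|K'\|\|E\|<1$. The vector $y=B\eta+A\eta'$ solves
\[
y+K'(Ey-\eta)=\eta' .
\]
Partition the indices into $\mathsf L=\{1,\dots,k\}$ and its complement $\mathsf R$. If $\eta,\eta'$ are supported in $\mathsf L$, then
\[
(I+K'_{\mathsf{RR}}E_{\mathsf{RR}})y_{\mathsf R}=K'_{\mathsf{RR}}e_{k+1}y_k-K'_{\mathsf{RL}}(Ey-\eta)_{\mathsf L}.
\]
So $(y_k,y_{\mathsf R})$ is a linear function of $y_k$ and of a vector in the range of $K_{\mathsf{RL}}$. If $\eta,\eta'$ are supported in $\mathsf R$, then
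\[
(I+K'_{\mathsf{LL}}E_{\mathsf{LL}})y_{\mathsf L}=-K'_{\mathsf{LR}}(Ey-\eta)_{\mathsf R}.
\]
The two bounds follow.
\end{proof}

\begin{lem}\label{real}
Let $G$ be a lower triangular array of stable row vectors. Suppose that each block $G[\ge k,\le k]$ has rank $r_k$ and $\Hinf$ norm at most one. Then $G$ is the map $\eta\mapsto y$ of a recursion
\[
x_k=a_kx_{k-1}+b_k\eta_k,\qquad y_k=c_kx_k,\qquad x_k\in\mathbb C^{r_k},\quad r_0=0,
\]
with stable coefficients. For every $s\in\Cp$, the matrix $[\,a_k\ \ b_k\,]$ and the free response map $O_k:x_k\mapsto(y_i)_{i\ge k}$ are contractions.
\end{lem}
\begin{proof}
Apply Theorem~\ref{BL} to $G[\ge k,\le k]$, and denote the resulting subspace by $\mathcal M_k=\mathcal H_2^{1\times r_k}\Omega_k$. If a stable row $g$ satisfies $g/(1+s)\in\mathcal M_k$, then $g=f\Omega_k$ with $f/(1+s)\in\mathcal H_2$. On the imaginary axis $f=g\Omega_k^*$ is bounded, so $f$ is stable. In particular $G[\ge k,\le k]=O_k\Omega_k$, with $O_k$ stable and $\|O_k\|_\infty\le1$. Let $c_k$ be the first row of $O_k$.

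Deleting the columns of vehicle $k$ maps $\mathcal M_k$ into $\mathcal M_{k-1}$. By the same argument,
\[
\Omega_k=[\,a_k\Omega_{k-1}\ \ b_k\,]
\]
with $a_k,b_k$ stable. On the axis $a_ka_k^*+b_kb_k^*=I$, so $[\,a_k\ \ b_k\,]$ is a contraction on $\Cp$.

The states $x_k=\Omega_k(\eta_1,\dots,\eta_k)$ obey the recursion. For $i\ge k$ we have $G[i,\le k]=c_ia_i\cdots a_{k+1}\Omega_k$. Since $\Omega_k$ has full row rank, $O_k$ is the free response map.
\end{proof}

Applied to the lower triangular part of $F$, diagonal included, Lemma~\ref{real} gives the \emph{downstream relay}
\[
x_k^+=a_k^+x_{k-1}^++b_k^+\eta_k,\qquad y_k=c_k^+x_k^+,\qquad\dim x_k^+\le\rho_k^++1 .
\]
Applied to $G_{ij}=F_{n-i,\,n+1-j}$ for $1\le j\le i<n$, it gives the \emph{upstream relay}, which realizes the strictly upper triangular part:
\[
x_{k-1}^-=a_k^-x_k^-+b_k^-\eta_k,\qquad y_k=c_k^-x_k^-,\qquad\dim x_k^-\le\rho_k^- .
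\]
Here $x_0^-$ and $x_n^-$ have dimension zero.

For an interval $W$ of vehicles, let $\Pi^\pm(W)$ be the product of the $a_k^\pm$, $k\in W$, in the order of travel. Put $\Pi(W)=\Pi^+(W)\oplus\Pi^-(W)^T$. If $W_2$ immediately follows $W_1$, then $\Pi(W_1\cup W_2)=\Pi(W_2)\Pi(W_1)$.

If a source interval $V''$ and a target interval $V'$ lie on opposite sides of an interval $V$, then
\begin{equation}\label{factor}
F[V',V'']=\mathcal O\,\Pi^\pm(V)\,\mathcal C,\qquad\|\mathcal O\|,\|\mathcal C\|\le1 ,
\end{equation}
with the sign given by the direction of travel. Here $\mathcal C$ maps the inputs on $V''$ to the state entering $V$, and $\mathcal O$ maps the state leaving $V$ to the outputs on $V'$.

\begin{defn}
The \emph{$k$--channel loss} of $W$ at $s\in\Cp$ is
\[
\Lambda_k(W,s)=-\sum_{i=1}^k\log\mu_i\big(\Pi(W)(s)\big)\in[0,\infty].
\]
\end{defn}

\begin{lem}\label{loss}
{\bf (A)} If the $W_i$ are disjoint subintervals of $W$, then $\Lambda_k(W,s)\ge\sum_i\Lambda_k(W_i,s)$.

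{\bf (B)} If $\Lambda_k(W,\cdot)\ge\lambda$ on $I_\sigma$ and $\sigma'\le\sigma/2$, then $\Lambda_k(W,\cdot)\ge\lambda\sigma'/(30\sigma)$ on $I_{\sigma'}$.

{\bf (C)} For each vehicle $i$, $\Lambda_{\rho+1}(\{i\},\cdot)\ge1/72$ on $I_{10}$.
\end{lem}
\begin{proof}
Part (A) is the submultiplicativity of exterior powers. Part (B) is Lemma~\ref{harnack}.

For (C), on $I_{10}$ we have $\|A-I\|\le(2+|s|)/|s|^2\le0.12$. Hence
\[
\|b_i^+\|\ge\|c_i^+b_i^+\|=\|F_{ii}\|\ge\tfrac14\big(\tfrac{10}{11}\big)^2\,0.88>\tfrac16 .
\]
The matrix $a_i^+(a_i^+)^*\le I-b_i^+(b_i^+)^*$ therefore has an eigenvalue at most $35/36$. Its size is at most $\rho_i^++1$, and $a_i^-$ has at most $\rho_i^-$ columns. So $\mu_{\rho+1}(\Pi(\{i\}))^2\le35/36$.
\end{proof}

\subsection{Disturbance Attenuation Forces Transmission over a Distance}

Put
\[
\sigma(L)=(125\,\Gamma L)^{-1/2},\qquad\delta=\frac1{12500\,\Gamma}.
\]

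\begin{lem}\label{cross}
Let $L$ be a positive integer with $5L\le N$, and let $s\in I_{\sigma(L)}$. Split any interval $W$ of $5L$ vehicles into consecutive pieces $V_1,\dots,V_5$ of length $L$. Then $\|F[V_a,V_b](s)\|\ge\delta$ for some distinct $a,b\in\{1,3,5\}$.
\end{lem}
\begin{proof}
Write $\ell=5L$ and $\sigma=\sigma(L)$. Since $h^2\ell\le\Gamma$, we have $h|s|\ell\le\sqrt2/5$, and so $1\le|H|^\ell\le2$.

Let $\Theta=\operatorname{diag}(H^{-k})$ and $\tilde B=H\Theta^{-1}B\Theta$. Then $E=H\Theta D\Theta^{-1}$, so
\[
D-D\tilde BD=H^{-1}\Theta^{-1}(E-EBE)\Theta .
\]
By (\ref{two}),
\begin{equation}\label{smooth}
\big\|\big(D(\tilde B-D^{-1})D\big)[W,W]\big\|\le2\Gamma|s|^2\le\frac4{25\ell}.
\end{equation}

For $i<j<k$ in $W$, put $x=e_j-e_i$ and $x'=e_k-e_j$. For a matrix $M$ define
\[
\cyc(M)=x'^TMx-x^TMx'=M_{ji}+M_{kj}+M_{ik}-M_{ij}-M_{jk}-M_{ki}.
\]
We have $x=-D\mathbf 1_{[i,j)}=D^T\mathbf 1_{(i,j]}$, and likewise for $x'$. These indicator vectors are supported in $W$ and have norm at most $\sqrt\ell$. Thus (\ref{smooth}) gives $|\cyc(\tilde B-D^{-1})|\le8/25$.

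The matrix $D^{-1}$ has ones on and below its diagonal, so $\cyc(D^{-1})=1$. Consequently $\re\cyc(\tilde B)\ge1/2$. Average this inequality over $i\in V_1$, $j\in V_3$, $k\in V_5$. For one of the six blocks $\tilde B[V_a,V_b]$, the mean of the entries has modulus at least $1/12$, so the block has norm at least $L/12$. Then $\|B[V_a,V_b]\|\ge L/24$, and $\|F[V_a,V_b]\|\ge\sigma^2L/96\ge\delta$.
\end{proof}

\subsection{Transmission Uses Up a Channel}

A contractive relay cannot keep accepting new information without losing the old. The next lemma quantifies this. Put
\[
g=1+\log(40/\delta),\qquad Q=\big\lceil2\delta^{-1}\min\{\sqrt{\rho+1},\ \delta^{-1}\}\big\rceil .
\]
Thus $g\le C\log\Gamma$ and $Q\le C\tau\Gamma$.

\begin{lem}\label{consume}
Let $5L\le N$, $s\in I_{\sigma(L)}$ and $0\le k\le\rho$. Suppose that $\Lambda_{k+1}(V,s)\ge g$ for every interval $V$ of length $L$. Then $k\ge1$, and $\Lambda_k(W,s)\ge1/72$ for every interval $W$ of length $5QL$.
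\end{lem}
\begin{proof}
The block found in Lemma~\ref{cross} factors as in (\ref{factor}) through $V=V_2$ or $V=V_4$. Hence $\|\Pi(V)\|\ge\delta>e^{-g}$, which excludes $k=0$.

Suppose that $\Lambda_k(W,s)<1/72$. The $k$ largest singular values of $\Pi(W)$ then exceed $1/2$. Say that $k^+$ of them belong to $\Pi^+(W)$ and $k^-$ to $\Pi^-(W)$. For an interval $V\subset W$ of length $L$ we have $\Lambda_k(V,s)<1$, so the hypothesis gives $\mu_{k+1}(\Pi(V))\le\delta/40$. Also $\Pi^\pm(V)$ has at least $k^\pm$ singular values above $1/2$, because $\Pi^\pm(W)$ is obtained from it by multiplication with contractions. Therefore
\begin{equation}\label{gap}
\mu_{k^\pm+1}\big(\Pi^\pm(V)\big)\le\delta/40 .
\end{equation}

Split $W$ into $Q$ windows of length $5L$ and apply Lemma~\ref{cross} to each. At least $Q/2$ of the resulting blocks belong to the same relay. Fix that relay, and write $T=\Pi^\pm(W)$ and $k'=k^\pm$. By (\ref{factor}) and (\ref{gap}), $k'\ge1$. Let $\Sigma$ be the diagonal matrix of the $k'$ largest singular values of $T$. Let the columns of $U$ and $\tilde U$ be the corresponding right and left singular vectors. Then
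\begin{equation}\label{svd}
\tilde U^*TU=\Sigma,\qquad\|\Sigma^{-1}\|\le2,\qquad\tr(I-\Sigma^2)\le2\Lambda_k(W,s)\le\tfrac1{36}.
\end{equation}

Consider one of the selected blocks, $\mathcal Oa\,\mathcal C$ with $a=\Pi^\pm(V)$. Factor $T=a''aa'$, where $a'$ and $a''$ are the products over the parts of $W$ traversed before and after $V$. By (\ref{gap}), the matrix
\[
\begin{bmatrix}\Sigma&\tilde U^*a''a\\ aa'U&a\end{bmatrix}
=\begin{bmatrix}\tilde U^*a''\\ I\end{bmatrix}a\begin{bmatrix}a'U&I\end{bmatrix}
\]
has $\mu_{k'+1}\le\delta/20$. Block elimination, with two triangular factors of norm at most $3$, turns it into $\Sigma\oplus J$, where
\[
J=a-aa'U\Sigma^{-1}\tilde U^*a''a .
\]
Thus $\min\{1/2,\|J\|\}\le\mu_{k'+1}(\Sigma\oplus J)\le9\delta/20$, and so $\|J\|\le\delta/2$. Since $\|\mathcal Oa\,\mathcal C\|\ge\delta$, it follows that
\begin{equation}\label{prod}
\|\mathcal Oaa'U\|\ \|\tilde U^*a''a\,\mathcal C\|\ge\delta/4 .
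\end{equation}

We now sum over the selected windows. The matrix $\mathcal Oaa'$ maps the state entering $W$ to the free response on the target piece. The target pieces are disjoint and the free response map is a contraction, so $\sum\|\mathcal Oaa'U\|_F^2\le k'$. Each term also has spectral norm at most one. Hence
\[
\sum\|\mathcal Oaa'U\|^2\le\min\{\rho+1,\,Q\}.
\]
The matrix $a''a\,\mathcal C$ maps the inputs on the source piece to the state leaving $W$. The source pieces are disjoint, and the map from the entering state and all inputs on $W$ to the leaving state is a contraction. Hence
\[
TT^*+\sum(a''a\,\mathcal C)(a''a\,\mathcal C)^*\le I .
\]
With (\ref{svd}) this gives $\sum\|\tilde U^*a''a\,\mathcal C\|^2\le\tr(I-\Sigma^2)\le1/36$.

By (\ref{prod}) and the Cauchy--Schwarz inequality,
\[
\frac{Q\delta}8\le\frac16\sqrt{\min\{\rho+1,\,Q\}} .
\]
Therefore $Q\le\frac43\delta^{-1}\sqrt{\rho+1}$ and $Q\le\frac{16}9\delta^{-2}$. This contradicts the definition of $Q$.
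\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}~(A)]
Define the integers
\[
L_1=\big\lceil125\,\Gamma(21600g)^2\big\rceil,\qquad M=10800\,Q\lceil g\rceil,\qquad L_{j+1}=M^2L_j .
\]
Suppose that $5L_{\rho+1}\le N$. We prove, for $j=1,\dots,\rho+1$, that
\begin{equation}\label{ind}
\Lambda_{\rho+2-j}(V,s)\ge g\quad\text{for every interval $V$ of length $L_j$ and every $s\in I_{\sigma(L_j)}$}.
\end{equation}
For $j=1$, the three parts of Lemma~\ref{loss} give
\[
\Lambda_{\rho+1}(V,s)\ge L_1\cdot\frac1{72}\cdot\frac{\sigma(L_1)}{300}\ge g .
\]

Assume (\ref{ind}) for some $j\le\rho$. By Lemma~\ref{consume}, every interval of length $5QL_j$ has $\Lambda_{\rho+1-j}\ge1/72$ on $I_{\sigma(L_j)}$. Since $\sigma(L_{j+1})=\sigma(L_j)/M$, Lemma~\ref{loss}~(B) shows that this loss is at least $1/(2160M)$ on $I_{\sigma(L_{j+1})}$. An interval of length $L_{j+1}$ consists of $M^2/(5Q)$ such intervals. By Lemma~\ref{loss}~(A), its loss is at least $M/(10800Q)\ge g$. This proves (\ref{ind}) for $j+1$.

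For $j=\rho+1$, statement (\ref{ind}) is the hypothesis of Lemma~\ref{consume} with $k=0$, which that lemma excludes. Therefore
\[
N<5L_1M^{2\rho}\le C\,\Gamma\log^2\Gamma\;\big(C\tau\Gamma\log\Gamma\big)^{2\rho},
\]
and (\ref{nec}) follows.
\end{proof}

\section{Comparison with State--of--the--Art}\label{soa}

\subsection{Leader Information Controllers}

In \cite{SOWJ}, a leader information controller is a stabilizing controller for which $S$ is diagonal. By the next proposition, such controllers attain no better an exponent than the best controllers without any communication.

\begin{prop}\label{LI}
If $h=0$ and a leader information controller achieves $(\gamma_w,\gamma_\nu)$, then $\gamma_w\gamma_\nu\ge n/7$.
\end{prop}
\begin{proof}
Take $s=(2\gamma_w)^{-1/2}$. The diagonal of $T_{zw}=-SD/s^2$ gives $|S_{kk}|\le1/2$. Apply $T_{u\nu}=s^2D^{-1}(I-S)$ to the vector of ones. The $k$--th entry of the result has real part at least $s^2k/2$. Hence $\gamma_\nu\ge s^2n/(2\sqrt3)\ge n/(7\gamma_w)$.
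\end{proof}

Once sensor noise is counted, Theorem~\ref{thm} thus supports the suggestion in \cite{Ploeg} that further information from ahead improves performance.

\subsection{Impossibility Results and Time Headways}

The limitations in \cite{Seiler,BH,MB,BJMP,PLR} concern controllers of limited range. Those in \cite{FS2} concern homogeneous unidirectional controllers with particular forms of imperfect communication. Theorem~\ref{thm}~(A) allows exact, instantaneous relaying over the whole platoon, in both directions, with different filters in every vehicle. It also has a consequence that does not mention noise. Since $T_{u\nu}=K+KT_{zw}K$, no family of controllers with bounded width and bounded $\Hinf$ norm keeps $\|T_{zw}\|_\infty$ bounded at constant spacing.

The result in \cite{FS1} covers nonlinear homogeneous controllers with a sampling period $\Delta t$, and gives a disturbance gain of order at least $n\Delta t^2$. Our lower bound persists without any latency. It establishes a version of the continuous--time conjecture made there, for LTI controllers of bounded width and bounded noise gain. The latency condition $\theta^2n\le\gamma_w/C_*$ in our construction has the same order as their obstruction.

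In \cite{DKP}, under a different criterion based on actuator lag, using data from $r$ predecessors reduces the minimum headway roughly in proportion to $1/r$. In Corollary~\ref{headway} the signals are filtered sums over geometrically increasing distances, and the reduction is exponential.

\subsection{Structured Controllers and Sources of the Method}

Near--optimality of short--range controllers is known under assumptions that yield uniform spatial decay \cite{Shin,ZM}. Low off--diagonal rank has been exploited in distributed synthesis \cite{RV} and bounded for Riccati solutions \cite{MS}, and some optimal regulators have exact sparse factorizations \cite{AP}. These results show when a given structure suffices. They do not bound from below the width needed by every dynamic controller.

Lemma~\ref{real} is the input--normal realization of time--varying systems theory \cite{DV}, made analytic in $s$. A similar normalization appears in Kummert's synthesis of two--variable networks \cite{Kummert}. Subharmonicity of matrix products is a standard tool for Lyapunov exponents \cite{Herman}, and geometrically spaced scales are classical in rational approximation \cite{Newman}. The channel counting of Lemmas~\ref{cross} and~\ref{consume}, and the exponent $1/(2\rho+1)$, are to our knowledge new.

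\section{An Example}\label{ex}

Take one signal per link, with $h=\theta=0$ and $n\ge4$. Choose $q=(2n)^{1/3}$ and $v=1/q$, so that (\ref{par}) holds. There are two bands, $[q^{-1},1]$ and $[q^{-2},q^{-1}]$, with $\varphi_1=f(qs)$ and $\varphi_0=1-\varphi_1$. By (\ref{impl}), vehicle $k$ transmits
\[
\xi_k=(1+s)^2\left[\frac{\varphi_0(1-t_0)t_1+\varphi_1(1-t_1)t_0}{s^2}\,u_k-t_0t_1\,(z_k+\nu_k)\right].
\]
This is a filtered combination of its command and its measured spacing error, whereas a leader information controller transmits the command alone. Proposition~\ref{perf} gives a gain product of at most $C_0^2(2n)^{1/3}$. With the same single signal, every leader information controller has a gain product of at least $n/7$.

\section{Conclusions}\label{concl}

For LTI control of double integrator platoons from noisy spacing errors, $\rho$ noise--free signals per link give an optimal gain product of $n^{1/(2\rho+1)}$ at constant spacing, up to a polylogarithmic factor. Banded left coprime factors attain this exponent, and neither heterogeneous tuning nor bidirectional communication improves it. A logarithmic number of signals is necessary and sufficient for bounded gains.

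We have not removed the logarithmic factor between (\ref{nec}) and (\ref{suf}), or the factor $\tau$. The construction gives no bound uniform in $n$ on the effect of link noise. The lower bound does not apply to vehicles with separate absolute position or velocity sensors, or to time--varying schemes that multiplex several signals on one channel.

\end{document}
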